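\documentclass[letterpaper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the exact query bound for learning graph partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership query reveals whether two vertices of a hidden graph are joined by a path.
Liu and Mukherjee showed that finding the $k$ components of a graph on $n>k$ vertices takes $(k-1)n-\binom k2$ such queries in the worst case.
Their proof rests on an extremal theorem for uniquely colorable graphs.
We give a short, self-contained proof that uses no graph theory: each query contributes one linear factor to a polynomial, and each wrong label of a vertex uses up one unit of its degree.
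The exact bound for unknown $k$ follows, and the same argument applies to an oracle that tests arbitrary polynomial equations in the labels.
\end{abstract}

\section{Introduction}

\subsection{Background and Applications}

Let $G$ be a hidden graph on the vertex set $[n]=\{1,\ldots,n\}$.
The \emph{membership query} $\alpha(u,v)$ returns ``yes'' if some component of $G$ contains both $u$ and $v$, and ``no'' otherwise.
The learner has to find the partition of $[n]$ into components.
Every partition arises from some graph, so this is also the problem of clustering items by pairwise comparisons, as in entity resolution and crowdsourcing.
All algorithms in this paper are deterministic and adaptive.

Dvo\v{r}\'ak, Jel\'inek, Kr\'al', Kyn\v{c}l and Saks~\cite{DJKKS} studied the problem as a game with colored balls, and found optimal strategies for three colors.\footnote{We recall that their deterministic bound extends to any number of colors, but have not verified this.}
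Reyzin and Srivastava~\cite{RS} gave an $O(nk)$-query algorithm for graphs with $k$ components, and Liu and Mukherjee~\cite{LM} proved that it is exactly optimal.
Later work treats faulty oracles~\cite{DMT} and algorithms with few rounds~\cite{BMS,CDS}; see~\cite{BMS} for other lower bounds of order $nk$.

The proof in~\cite{LM} is the simplest earlier proof of the exact bound that we know.
It has two stages.
First, an adversary maintains an auxiliary graph with a proper $k$-coloring, and recolors it whenever this permits the answer ``no''.
The graph ends up uniquely $k$-colorable.
Second, its edges are counted by a theorem of Truszczy\'nski~\cite{Tr} and Xu~\cite{Xu}.
That theorem is proved by exchanging colors to show that any two color classes induce a connected subgraph, bounding the size of each such subgraph, and summing over all pairs of classes.
DePavia, Medrano Mart\'in del Campo and Tani~\cite{DMT} build on the same two stages.

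\subsection{Our Results}

\subsubsection{Membership queries}

Our main contribution is a new proof of the following theorem.

\begin{thm}[Liu and Mukherjee~\cite{LM}]
\label{thm:known}
Let $n>k\ge 2$, and suppose that $\mathcal A$ uses membership queries to learn the components of every $n$-vertex graph with exactly $k$ components.
Then on some such graph, $\mathcal A$ makes at least $(k-1)n-\binom k2$ queries that are answered ``no''.
\end{thm}

The idea is to read the bound as
\begin{equation}
\label{eq:count}
(k-1)n-\binom k2=\binom k2+(n-k)(k-1)=\sum_{v=1}^n\bigl(\min(v,k)-1\bigr).
\end{equation}
If the components are labelled in order of first appearance, then vertex $v$ has $\min(v,k)$ possible labels, all but one of which are wrong.
So \eqref{eq:count} counts wrong labels, and one would like to charge a query to each of them.
Division with remainder does this.
The proof needs no recoloring rules, no color exchanges, no connectivity argument and no sum over pairs of classes.

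The companion bound for unknown $k$ is a quick consequence.

\begin{thm}[Liu and Mukherjee~\cite{LM}]
\label{thm:unknown}
Let $n\ge k\ge 2$, and suppose that $\mathcal A$ uses membership queries to learn the components of every $n$-vertex graph.
Then on some graph with $k$ components, $\mathcal A$ makes at least $kn-\binom{k+1}2$ queries.
\end{thm}

\begin{rmk}
The condition $n>k$ in Theorem~\ref{thm:known}, which also appears in~\cite{DMT}, is necessary: a learner who is promised exactly $n$ components has nothing to ask.
If the promise is ``at most $k$ components'', then the bound holds for $n=k$ too, by Theorem~\ref{thm:poly} with $d=1$.
\end{rmk}

\subsubsection{Polynomial queries}

Suppose that each vertex $v$ carries a hidden label $x_v\in[k]$.
The labelling $x$ \emph{induces} the partition of $[n]$ into classes of equal label.
A \emph{polynomial query} names a real polynomial $p$ and asks whether $p(x)=0$.
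The membership query is the case $p=x_u-x_v$.

\begin{thm}
\label{thm:poly}
Let $n\ge k\ge2$ and $d\ge 1$.
An algorithm that learns the partition induced by every $x\in[k]^n$, using polynomial queries of degree at most $d$, makes at least $\frac1d\bigl((k-1)n-\binom k2\bigr)$ queries in the worst case.
\end{thm}

Thus allowing all linear tests, such as $x_1+x_2=x_3+x_4$, does not save a single query.
The color exchanges used in the earlier proof do not preserve the answers to such tests.

\subsubsection{Relation to earlier techniques}

The ingredients of our proof are known.
To our knowledge, only their combination for this problem is new.
We keep from~\cite{LM} the idea of preferring the answer ``no'', and the fact that ``exactly $k$'' and ``at most $k$'' lead to the same notion of uniqueness is noted in~\cite{DMT}.
The product in \eqref{eq:f} is the graph polynomial, as used by Alon and Tarsi~\cite{AT}.
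Dinitz and Martin~\cite{DM} and Akbari, Mirrokni and Sadjad~\cite{AMS} applied it to unique list colorings, and the latter derived the corresponding edge bound.
Lemma~\ref{lem:box} is a case of a theorem of Alon and F\"uredi~\cite{AF}.
We prove it in full, with the division step from Micha{\l}ek's proof of the Combinatorial Nullstellensatz~\cite{Mi}.
Closest in method is the recent work of Zhang et al.~\cite[Appendix B.4]{Zh}, who use this degree bound against adaptive equality queries on a hidden integer vector.

\medskip
Section~\ref{sec:membership} contains the proofs of Theorems~\ref{thm:known} and~\ref{thm:unknown}, and Section~\ref{sec:poly} that of Theorem~\ref{thm:poly}.
Section~\ref{sec:conclusion} closes with a question.

\section{Partitions and the membership query}
\label{sec:membership}

We identify a hidden graph with its partition into components.
A partition \emph{separates} a pair of vertices if it puts them in different parts.

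\subsection{Preliminaries}

\subsubsection{The matching upper bound}

For context, we recall why the bounds are tight.
The algorithm of~\cite{RS} takes the vertices in order, and compares each with one representative of every part found so far.
When $k$ is known, $k-1$ negative answers suffice to place a vertex.
So vertex $v$ costs at most $\min(v,k)-1$ queries, and the total is at most \eqref{eq:count}.
When $k$ is unknown, each of the last $n-k$ vertices may cost one more.

\subsubsection{Polynomials on a box}

The following lemma is our only tool.

\begin{lem}
\label{lem:box}
Let $L_1,\ldots,L_n$ be finite sets of real numbers.
If a polynomial $f$ is nonzero at exactly one point $a$ of the box $B=L_1\times\cdots\times L_n$, then $\deg f\ge\sum_v(|L_v|-1)$.
\end{lem}

\begin{proof}
We use induction on the sum, the case of sum $0$ being trivial.
Pick $v$ and $c\in L_v\setminus\{a_v\}$, and divide:
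\[
f=(x_v-c)\,g+f|_{x_v=c},\qquad \deg g\le\deg f-1.
\]
The remainder vanishes on $B$, because $c\ne a_v$.
Hence, once $c$ is deleted from $L_v$, the polynomial $g$ is nonzero at $a$ and at no other point of the smaller box.
Apply the induction hypothesis to $g$.
\end{proof}

\subsection{Membership query}

\subsubsection{Proof of Theorem~\ref{thm:known}}

We may assume that $\mathcal A$ skips every query whose answer follows from the earlier answers and the promise of $k$ parts.
It is then consistent to answer ``no'' to every query, and we do so.
Let $N$ be the set of pairs queried, and let $\mathcal P$ be the output.

Since $\mathcal A$ is correct, $\mathcal P$ is the only partition into $k$ parts that separates all pairs in $N$.
No partition into fewer parts separates them all.
Indeed, since $n>k$, some two vertices share a part of $\mathcal P$.
A partition into fewer parts could be refined to one with $k$ parts that also separates these two, and so differs from $\mathcal P$.

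Renumber the vertices so that $1,\ldots,k$ lie in different parts of $\mathcal P$, and put
\begin{equation}
\label{eq:f}
f(x)=\prod_{\{u,v\}\in N,\ u<v}(x_u-x_v),\qquad L_v=\{1,\ldots,\min(v,k)\}.
\end{equation}
By the previous paragraph, a point $x\in L_1\times\cdots\times L_n$ has $f(x)\ne0$ if and only if it induces $\mathcal P$.
Exactly one point does so: the labels $x_1,\ldots,x_k$ must be distinct, which forces $x_1=1,\ldots,x_k=k$, and every other vertex takes the label of its part.
Lemma~\ref{lem:box} and \eqref{eq:count} now give
\[
|N|=\deg f\ge\sum_{v=1}^n\bigl(\min(v,k)-1\bigr)=(k-1)n-\binom k2.
\]
This proves the theorem.\hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:unknown}}

If $n=k$, the hidden partition consists of singletons.
All $\binom k2=kn-\binom{k+1}2$ pairs must be queried, as merging an unqueried pair would change no answer.

If $n>k$, Theorem~\ref{thm:known} provides a partition $\mathcal P$ into $k$ parts on which $\mathcal A$ hears ``no'' at least $(k-1)n-\binom k2$ times.
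We count the positive answers as in~\cite{LM}.
Start from $n$ singletons, and for each pair answered ``yes'', merge the parts containing its two vertices.
The resulting partition refines $\mathcal P$ and agrees with every answer, so it equals $\mathcal P$.
Hence there were at least $n-k$ positive answers, and the total is at least
\[
(k-1)n-\binom k2+(n-k)=kn-\binom{k+1}2,
\]
as claimed.\hfill$\Box$

\section{The polynomial query}
\label{sec:poly}

\subsection{Proof of Theorem~\ref{thm:poly}}

Again, let the algorithm skip the queries whose answers are determined, and answer ``no'' to all the others.
Let $f$ be the product of the $q$ polynomials queried.
The labellings consistent with our answers are the points of $[k]^n$ where $f\neq0$.
There is at least one such point $a$, and all of them induce the output partition $\mathcal P$.

Suppose that $\mathcal P$ has $j\le k$ parts, and renumber so that the vertices $1,\ldots,j$ lie in different parts.
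Put $L_v=\{a_1,\ldots,a_v\}$ for $v\le j$, and $L_v=[k]$ for $v>j$.
A point $x$ of this box that induces $\mathcal P$ must have $x_1=a_1$, then $x_2=a_2$, and so on up to $x_j=a_j$.
Thus $x=a$.
Since $|L_v|\ge\min(v,k)$ for every $v$, Lemma~\ref{lem:box} yields
\[
dq\ge\deg f\ge\sum_{v=1}^n(|L_v|-1)\ge(k-1)n-\binom k2,
\]
as required.\hfill$\Box$

\section{Conclusion and future work}
\label{sec:conclusion}

The upper and lower bounds for learning a partition come from the same count of wrong labels.
The algorithm spends at most one query on each, and the lower bound charges one unit of degree to each.
The original proof was not long, and the gain here is that its graph-theoretic stage is replaced by one repeated division, which does not depend on the form of the queries.

Like the proof in~\cite{LM}, ours does not give an efficient adversary, because recognizing the queries to be skipped is a coloring problem.
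Liu and Mukherjee describe a polynomial-time adversary that forces $\frac12(n-k)(k-1)$ queries.
We do not know whether such an adversary can force the exact bound.

\end{document}
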